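# A cubic lower bound for a reduced Barzilai-Borwein rule in ℓ₁-regularized quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BB2-ℓ₁ steplength of Crisci, Rebegoldi, Toraldo and Viola is designed to follow the spectra of the reduced Hessians visited by a proximal gradient method. We ask which convergence rate these spectra can guarantee. Suppose that the smooth term is a convex quadratic, and that the eigenvalues of the visited reduced Hessians and the reciprocal steplengths lie in $[\mu,L]$. Set $K=L/\mu$. If the whole Hessian spectrum lay in $[\mu,L]$, the complexity would be linear in $K$, up to a logarithm. For every large $K$, we construct a strictly convex problem of dimension $O(K^3)$ on which BB2-ℓ₁ satisfies the hypothesis for $\Omega(K^3)$ iterations without reducing the residual below one third of its initial level. These iterations are monotone and need no backtracking. Conversely, we prove that the hypothesis implies a dimension-free linear rate for every steplength rule, even if the Hessian is singular. For fixed line search parameters and up to logarithmic factors, the resulting complexity is $O(K^3)$ with the monotone line search and $O(K^4)$ with the nonmonotone one. The exponent 3 is therefore sharp in the monotone case.

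## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x),\qquad f_0(x)=\tfrac12x^TAx-b^Tx,\quad f_1(x)=\lambda\|x\|_1,\tag{1}$$

where $A$ is symmetric positive semidefinite, $\lambda>0$ and $f^*=\inf f$ is finite. A line search based proximal gradient method [15] generates

$$y^{(k)}=\operatorname{prox}_{\alpha_kf_1}\big(x^{(k)}-\alpha_k\nabla f_0(x^{(k)})\big),\qquad x^{(k+1)}=x^{(k)}+\nu_k(y^{(k)}-x^{(k)}).\tag{2}$$

This step leaves unchanged the components indexed in

$$\mathcal J_k=\{i:\ x^{(k)}_i=0,\ |(\nabla f_0(x^{(k)}))_i|\le\lambda\}.$$

If $\mathcal I_k$ is the complement of $\mathcal J_k$, the submatrix $A_{\mathcal I_k\mathcal I_k}$ is called the *reduced Hessian*. Building on [6], Crisci, Rebegoldi, Toraldo and Viola [5] adapted the second Barzilai-Borwein (BB) rule [2] to this matrix. With $s^{(k)}=x^{(k+1)}-x^{(k)}$ and $z^{(k)}=As^{(k)}$, their rule is

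$$\alpha_{k+1}^{\mathrm{BB2}\text{-}\ell_1}=\frac{{s^{(k)}}^Tz^{(k)}}{\|z^{(k)}_{\mathcal I_k}\|^2}.\tag{3}$$

They show that its reciprocal lies between the extreme eigenvalues of $A_{\mathcal I_k\mathcal I_k}$, and that a nonmonotone line search makes all limit points stationary. They give no rate. The natural improvement would be a rate in which the reduced Hessians take the place of $A$.

Existing rates use other information. For unconstrained quadratics with condition number $\kappa$, the sharp asymptotic factor of the BB method is $(\kappa-1)/(\kappa+1)$ [17]. For composite problems, global linear rates rely on growth conditions or error bounds [9, 11, 15], or on eigenvalue bounds for all sufficiently small principal submatrices [16]. The final reduced Hessian governs the local rate once the active set has been identified [12], but the bound on the identification time in [13] involves the full condition number. The closest work we know of is [4], which restricts growth and Hoffman constants to the region traversed by the iterates. On the negative side, projected BB methods can cycle when no line search is used [7].

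Here we assume only that the reduced Hessians actually visited have their eigenvalues in $[\mu,L]$, with steplengths in $[1/L,1/\mu]$. Put $K=L/\mu$. Our main result, Theorem 3.1, shows that rule (3) can then spend $\Omega(K^3)$ iterations without reducing the residual by more than a factor 3, in dimension $O(K^3)$. Hence the reduced spectra cannot replace the full spectrum in the usual bound, which is linear in the condition number. Theorem 4.1 shows that they still control the rate. Up to logarithmic factors, it matches the lower bound for the monotone line search. For the nonmonotone line search, one power of $K$ separates the two bounds.

Section 2 recalls the algorithm and its basic inequalities. Section 3 contains the construction, and Section 4 the upper bound. Section 5 states what remains open. Two proofs are deferred to the Appendix.

## 2. Preliminaries

We write $\|v\|_A^2=v^TAv$, and $v_+$ for the componentwise positive part. The notation $a\lesssim a'$ means $a\le Ca'$, where $C$ depends at most on the line search parameters. We set

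$$f_k=f(x^{(k)}),\qquad t_k=\nu_k\alpha_k,\qquad r^{(k)}=\frac{x^{(k)}-y^{(k)}}{\alpha_k},\qquad R_0=\operatorname{dist}(0,\partial f(x^{(0)})),$$

$$D_k=f_1(x^{(k)})-f_1(y^{(k)})-\nabla f_0(x^{(k)})^T(y^{(k)}-x^{(k)}).$$

The *residual* $r^{(k)}$ vanishes exactly when $x^{(k)}$ solves (1). The following is the method of [5], with the reference value of [8].

**Algorithm 1.** Fix $\sigma,\beta\in(0,1)$, $\gamma\in[0,1]$ and an integer $M\ge1$. For $k=0,1,\dots$

1. Choose $\alpha_k>0$ and compute $y^{(k)}$ from (2).
2. Set $\bar f_k=\max_{0\le j\le\min\{k,M-1\}}f_{k-j}$.
3. Let $\nu_k$ be the largest $\nu\in\{1,\beta,\beta^2,\dots\}$ such that
$$f\big(x^{(k)}+\nu(y^{(k)}-x^{(k)})\big)\le\bar f_k-\sigma\nu\big(D_k-\tfrac\gamma2\alpha_k\|r^{(k)}\|^2\big).$$
4. Compute $x^{(k+1)}$ from (2).

The line search is monotone when $M=1$. Any steplength safeguard is assumed to leave $[1/L,1/\mu]$ unchanged.

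**Definition 2.1.** *A run is $(\mu,L)$-regular up to $N\in\mathbb N\cup\{\infty\}$ if*

$$\mu I\preceq A_{\mathcal I_k\mathcal I_k}\preceq LI,\qquad 1/L\le\alpha_k\le1/\mu,\qquad 0\le k<N.$$

For rule (3) and for the first BB rule, the first condition implies the second for $k\ge1$ [5, Theorems 3.1 and 3.2]. By rescaling $f$, we may take $\mu=1$ and $L=K$.

**Lemma 2.1.** *Let a run be $(1,K)$-regular up to $N$, and let $k<N$. For all $x\in\mathbb R^n$,*

$$f(x)\ge f_k-D_k+\alpha_k\|r^{(k)}\|^2+{r^{(k)}}^T(x-x^{(k)})+\tfrac12\|x-x^{(k)}\|_A^2.\tag{4}$$

*Moreover, $1/K\lesssim t_k\le\nu_k\le1$, $\bar f_{k+1}\le\bar f_k$, and*

$$\|s^{(k)}\|^2\le t_k\|r^{(k)}\|^2\le\nu_kD_k\le\tfrac2\sigma(\bar f_k-f_{k+1}),\tag{5}$$

$$\max\{D_k,\ \|r^{(k)}\|^2,\ f_{k+1}-f_k\}\lesssim K(\bar f_k-f_{k+1}).\tag{6}$$

*Proof.* We have $r^{(k)}-\nabla f_0(x^{(k)})\in\partial f_1(y^{(k)})$. Adding the corresponding subgradient inequality to the expansion of $f_0$ at $x^{(k)}$ gives (4). The choice $x=x^{(k)}$ yields $D_k\ge\alpha_k\|r^{(k)}\|^2$. Then (5) and the monotonicity of $\bar f_k$ follow from Step 3.

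Since $y^{(k)}-x^{(k)}$ is supported in $\mathcal I_k$ and $f_1$ is convex,

$$f\big(x^{(k)}+\nu(y^{(k)}-x^{(k)})\big)\le f_k-\nu D_k+\tfrac K2\nu^2\alpha_kD_k,\qquad \nu\in[0,1].$$

Thus $\nu$ is accepted whenever $K\nu\alpha_k\le2(1-\sigma)$, so $t_k\ge\min\{1,2\beta(1-\sigma)\}/K$. This bound, the last display and (5) give (6). □

**Remark 2.1.** Two standard situations give a linear dependence on $K$.

First, suppose that $I\preceq A\preceq KI$. Minimizing (4) gives $f_k-f^*\le D_k+\frac12\|r^{(k)}\|^2$, so $f_{k+1}-f^*\lesssim K(\bar f_k-f_{k+1})$ by (6). Hence $\bar f_k-f^*$ contracts by a factor $1-\Omega(1/K)$ every $M$ iterations, and $\|r^{(k)}\|\le\epsilon R_0$ after $O(K\log(2K/\epsilon))$ iterations.

Second, suppose that $A\preceq KI$, $\alpha_k\equiv1/K$ and $\nu_k\equiv1$. Along a regular run, nonexpansiveness of the proximal operator gives

$$\|s^{(k+1)}\|^2\le\|(I-A/K)s^{(k)}\|^2\le(1-1/K)\|s^{(k)}\|^2.$$

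We will also use the Poincaré-Miranda theorem [10]: a continuous map $B:[0,\bar u]^N\to\mathbb R^N$ has a zero if, for each $k$, $B_k(u)\ge0$ whenever $u_k=0$ and $B_k(u)\le0$ whenever $u_k=\bar u$.

## 3. A cubic lower bound for the BB2-ℓ₁ rule

**Theorem 3.1.** *For every $\sigma\in(0,1)$ there are $c,C,K_0>0$ with the following property. Whenever $\mu>0$ and $K=L/\mu\ge K_0$, there exist an integer $N\ge cK^3$, a problem (1) with $n\le CK^3$ and $0\prec A\preceq LI$, and initial data $x^{(0)},\alpha_0$, such that for all $M,\beta,\gamma$ the run of Algorithm 1 with rule (3) satisfies:*

*(i) it is $(\mu,L)$-regular up to $N$;*

*(ii) $\nu_k=1$ and $f_{k+1}<f_k$ for $k<N$;*

*(iii) $\|r^{(k)}\|\ge R_0/3>0$ for $k<N$;*

*(iv) $f_k-f^*\ge(f(x^{(0)})-f^*)/25$ for $k\le N/2$.*

The iterates will drift along a direction of almost zero curvature. We make the Hessian large on all directions orthogonal to the steps, which does not affect the run. A reduced Hessian can then have a small eigenvalue only if some combination of steps is almost supported in $\mathcal I_k$. Auxiliary variables prevent this, and three nested groups of them each extend the run by a factor of order $K$.

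### 3.1. From prescribed iterates to a quadratic problem

As in performance estimation [14], we first prescribe iterates and gradients, and then find the objective.

**Definition 3.1.** *Given positive steplengths, a trace is a sequence $(x^{(k)},g^{(k)})_{k=0}^N$ with $x^{(k)}\ge0$ and $x^{(k+1)}=(x^{(k)}-\alpha_kg^{(k)})_+$. Put $z^{(k)}=g^{(k+1)}-g^{(k)}$ and $\mathcal I_k=\operatorname{supp}x^{(k)}\cup\operatorname{supp}x^{(k+1)}$. A matrix $A\succeq0$ realizes the trace if $As^{(k)}=z^{(k)}$ for all $k<N$.*

A realized trace is a run of (2) with $\nu_k=1$. Indeed, take $\lambda>0$ with $2\lambda\ge\max_{i,k}g_i^{(k)}$, and choose $b$ so that $\nabla f_0(x^{(k)})=g^{(k)}-\lambda\mathbf 1$. Soft thresholding then gives the update of Definition 3.1, and the two definitions of $\mathcal I_k$ agree. Moreover,

$$D_k=-{g^{(k)}}^Ts^{(k)},\qquad f_k-f_{k+1}=D_k-\tfrac12{s^{(k)}}^Tz^{(k)},\qquad R_0=\|g^{(0)}_{\mathcal I_0}\|.\tag{7}$$

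Traces with the same steplengths can be joined on disjoint sets of variables, with a block diagonal realizing matrix. The quantity

$$B_k={s^{(k)}}^Tz^{(k)}-\alpha_{k+1}\|z^{(k)}_{\mathcal I_k}\|^2$$

is additive under this operation. If $B_k=0$ and $z^{(k)}_{\mathcal I_k}\neq0$, rule (3) returns the prescribed $\alpha_{k+1}$.

The next lemma is a standard interpolation fact; see, e.g., [3].

**Lemma 3.1.** *Let $S$ and $Z$ have columns $s^{(k)}$ and $z^{(k)}$. If $W=S^TZ$ is symmetric and $Z^TZ\preceq\Lambda W$ for some $\Lambda>0$, the trace is realized by a matrix of norm at most $\Lambda$.*

*Proof.* Take $A=ZW^\dagger Z^T$. Since $\ker W\subseteq\ker Z$, we have $AS=Z$. Also $\|A\|=\|(W^\dagger)^{1/2}Z^TZ(W^\dagger)^{1/2}\|\le\Lambda$. □

**Lemma 3.2.** *Let a trace be realized by $A_0$, with $\|A_0\|\lesssim P$ and $P\ge1$. Let $\mathcal V$ be the span of its steps, and suppose that*

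$$\|v\|^2\lesssim\|v\|_{A_0}^2+P\|v_{\mathcal J_k}\|^2,\qquad v\in\mathcal V,\quad k<N.\tag{8}$$

*If $\Pi$ is the orthogonal projector onto $\mathcal V^\perp$, then $A=A_0+P\Pi$ realizes the trace, $\|A\|\lesssim P$, and $\|x\|^2\lesssim\|x\|_A^2$ for every $x$ supported in one of the sets $\mathcal I_k$.*

*Proof.* Only the last claim needs an argument. Write $x=v+w$ with $w=\Pi x$, so that $\|x\|_A^2=\|x\|_{A_0}^2+P\|w\|^2$. We have $v_{\mathcal J_k}=-w_{\mathcal J_k}$ and $\|v\|_{A_0}^2\le2\|x\|_{A_0}^2+2\|A_0\|\|w\|^2$. Thus (8) gives $\|v\|^2\lesssim\|x\|_A^2$. The same bound holds for $w$. □

### 3.2. The steplengths

Let $P=2^m$ with $m\ge2$. Define $(\tau_j)_{j\in\mathbb Z}$ by repeating periodically, from $j=0$, the list

$$1,\ \tfrac12,\ \dots,\ \tfrac2P,\ \underbrace{\tfrac1P,\dots,\tfrac1P}_{P\text{ times}},\ \tfrac2P,\ \dots,\ \tfrac12 .$$

Each entry accounts for four steps, so a *period* has $Q=4(P+2m-1)=O(P)$ steps. A *phase* consists of $P$ periods, and the run consists of $P$ phases. Thus $N=P^2Q\ge4P^3$.

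Our first trace makes the quotient (3) larger than the prescribed steplength, by a margin.

**Lemma 3.3.** *There are absolute constants $\varepsilon\in(0,1/22]$ and $c_1,C_1>0$ such that, for every $P$, there are $Q$-periodic steplengths with*

$$\alpha_{4j}=\alpha_{4j+1}=\tau_j,\qquad \tfrac14\varepsilon\tau_{j+1}\le\alpha_{4j+2}=2\alpha_{4j+3}\le\varepsilon\tau_{j+1},\tag{9}$$

*and a trace in $O(N)$ variables, realized by a matrix of norm $O(P)$, for which*

$$c_1\alpha_{k+1}\le B_k\le C_1\alpha_{k+1},\qquad\|s^{(k)}\|\lesssim\alpha_k,\qquad\|g^{(k)}_{\mathcal I_k}\|+\|z^{(k)}_{\mathcal I_k}\|\lesssim1.$$

*Each variable moves only within seven consecutive steps.*

*Proof.* See the Appendix. □

We keep these steplengths from now on. Consecutive ones have bounded ratios, and $1/P\lesssim\alpha_k\le1$. Every period starts with two steplengths equal to 1. The sum $T_{\rm p}$ of the steplengths over a period satisfies $2<T_{\rm p}\le10$.

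### 3.3. The drift

The second trace has coordinate vectors $e$ and $e_l^\pm$, $l=1,\dots,P$, and a parameter $\phi\ge1$. Number the phases $i=0,\dots,P-1$, assign the iterate $N$ to $i=P$, and put $\theta_i=1-i/(2P)$. During phase $i$, prescribe

$$\frac{g^{(k)}}{\phi}=-\theta_ie+\frac1{\sqrt P}\sum_{l=1}^P\Big((\mathbb 1_{l>i}-\theta_i)e_l^++(\mathbb 1_{l\le i}+\theta_i)e_l^-\Big).$$

The variable $e$ starts at 1 and increases. The variable $e_l^+$ starts at zero and increases from phase $l$ on.

The variable $e_l^-$ decreases until it reaches zero in the last step $k_l$ of phase $l-1$. We choose its initial value so that its last decrement is $\phi\bar\alpha(\theta_{l-1}-\frac12)/\sqrt P$, where $\bar\alpha=\alpha_{k_l}=\alpha_{Q-1}$. Hence, for a step $k$ in phase $i$,

$$s^{(k)}=\phi\alpha_k\Big(\theta_iw_i+\frac{\mathbb 1_{k=k_{i+1}}}{2\sqrt P}e^-_{i+1}\Big),\qquad w_i=e+\frac1{\sqrt P}\Big(\sum_{l\le i}e_l^+-\sum_{l>i}e_l^-\Big).\tag{10}$$

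**Lemma 3.4.** *This trace is realized by a matrix of norm $O(1)$, and ${s^{(k)}}^Tz^{(k)}+|B_k|=O(\phi^2\alpha_k/P)$, with absolute constants.*

*Proof.* The only nonzero gradient differences are

$$z^{(k_l)}=\frac\phi{2P}\Big(e+\frac1{\sqrt P}\sum_{l'}(e_{l'}^+-e_{l'}^-)\Big)+\frac\phi{\sqrt P}(e_l^--e_l^+).$$

For all $i$ and $l$ we have $w_i^Tz^{(k_l)}=\phi/P-\phi/P=0$. By (10), the only nonzero entries of $W$ are

$$W_{k_lk_{l'}}=\frac{\phi^2\bar\alpha}{2P}\Big(\mathbb 1_{l=l'}-\frac1{2P}\Big).$$

On these indices $W\succeq\frac{\phi^2\bar\alpha}{4P}I$, while $Z^TZ\preceq\frac{6\phi^2}PI$. Since $\bar\alpha\ge\varepsilon/8$, Lemma 3.1 applies. The remaining estimate follows from the two displays. □

### 3.4. The auxiliary variables

The third trace depends on $\rho\in(0,1]$ and on $u\in[0,\bar u]^N$, where $\bar u^2=2C_1$. In this subsection, implied constants are absolute. Unspecified positions and gradients are zero, and time indices outside $0,\dots,N$ are discarded.

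**Recorders.** These make each step visible on $\mathcal J_k$ at every other step. For each $k<N$, take three variables with positions

$$\rho\alpha_k(1,0,0)\ \text{ up to time }k,\qquad\rho\alpha_k(0,2,0)\ \text{ at time }k+1,\qquad\rho\alpha_k(0,1,1)\ \text{ afterwards}.$$

Their gradient is $\rho(1,-2,3)$ at time $k$ and $\rho\frac{\alpha_k}{\alpha_{k+1}}(0,1,-1)$ at time $k+1$.

**Sliders.** These measure the total steplength within a phase. Let $\Omega$ be a $P\times P$ conference matrix: its diagonal is zero, its other entries are $\pm1$, and its columns are orthogonal. A skew-symmetric one is obtained from the $1\times1$ zero matrix by the classical doubling

$$\Omega\mapsto\begin{pmatrix}\Omega&\Omega+I\\ \Omega-I&-\Omega\end{pmatrix}.$$

Put $\xi=\rho/\sqrt P$ and $R=T_{\rm p}-1$. Every phase has its own $P$ pairs of variables. Pair $l$ rests at zero with gradient $\xi(1,1)$, except during the periods $p\ne l$ of its phase. If such a period starts at time $k$, we prescribe:

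| Time | Position | Gradient |
|---|---|---|
| $k$ | $(0,0)$ | $\xi(1,1)-\xi\Omega_{lp}(2R+1)(1,-1)$ |
| $k+1$ | $\xi R\big((1,1)+\Omega_{lp}(1,-1)\big)$ | $\xi(1,1)+\xi\Omega_{lp}R(1,-1)$ |
| $k+2\le j<k+Q$ | $\xi\big(\sum_{i=j}^{k+Q-1}\alpha_i\big)(1,1)$ | $\xi(1,1)$ |

The pair is back at zero at time $k+Q$.

**Brakes.** These allow us to tune $B_k$. For each $k<N$, take one variable equal to $\rho^2\alpha_k$ at time $k$. Its gradients at times $k-1,k,k+1$ are $-\rho^2\alpha_k/\alpha_{k-1}$, $\rho^2$ and $u_k$.

**Engines.** These exploit the contrast between long and short steps to make the trace realizable. For $0\le j<N/4$, take one variable equal to $2\eta\rho\tau_j$ at time $4j+2$ and to $\eta\rho\tau_j$ at times $4j+3$ and $4j+4$. Its gradient at time $k$ is minus its increment divided by $\alpha_k$. The constant $\eta$ is fixed below.

Direct substitution shows that all these variables obey Definition 3.1. We complete them with *clock* variables, the $j$th of which equals $\rho\alpha_{j-1}$ at time $j$ and zero at other times.

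**Lemma 3.5.** *The constant $\eta$ and the clock gradients can be chosen so that the result is a trace, depends continuously on $u$, and is realized by a matrix $A_3$ of norm $O(P/\rho^2)$. Moreover,*

$$\Big\|\sum_j\delta_jx^{(j)}\Big\|_{A_3}^2\ge\rho^2\sum_j\alpha_j\delta_j^2\qquad\text{whenever }\sum_j\delta_j=0,\tag{11}$$

$$B_k=-\alpha_{k+1}\big(u_k^2+O(\rho^2)\big),\qquad\|s^{(k)}\|\lesssim\alpha_k,\qquad\|g^{(k)}_{\mathcal I_k}\|+\|z^{(k)}_{\mathcal I_k}\|\lesssim1.\tag{12}$$

*Proof.* First leave out the clocks. Let $\bar x$ be the initial position on the recorders and zero elsewhere. Let $\bar g$ be $\xi$ on the sliders and zero elsewhere. Put

$$\Psi_{jk}=(x^{(j)}-\bar x)^T(g^{(k)}-\bar g).$$

The total displacement of a recorder is a multiple of $(-1,1,1)$, which is orthogonal to both of its nonzero gradients. For the sliders, only components along $(1,-1)$ contribute, and contributions from different periods cancel because the columns of $\Omega$ are orthogonal. Hence recorders, sliders and brakes contribute a tridiagonal matrix to $\Psi$, with entries $O(\rho^2\alpha_k)$. The engines contribute only when $|j-k|\le3$.

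Set $\Gamma_k=\Psi_{k+1,k}-\Psi_{k,k+1}-\rho^2\alpha_k$. The engine contributions to $\Gamma_{4j+2},\dots,\Gamma_{4j+5}$ are $\eta^2\rho^2$ times

$$\frac{\tau_j^2}{\alpha_{4j+2}},\qquad-\frac{\tau_j^2}{\tau_{j+1}},\qquad0,\qquad-4\tau_{j+1}.$$

By (9), the first number is at least $11\tau_j$. The absolute values of the others sum to at most $10\tau_j$. All remaining contributions are $O(\rho^2\tau_j)$, independently of $\eta$. We can therefore fix an absolute constant $\eta$ such that

$$\Gamma_{4j+2}\ge|\Gamma_{4j+3}|+|\Gamma_{4j+4}|+|\Gamma_{4j+5}|,$$

where terms with index at least $N$ are omitted.

Define $d_k=0$ if $k=N$ or $k\equiv2\pmod4$, and $d_k=|\Gamma_k|+d_{k+1}$ otherwise. Then

$$0\le d_k\lesssim\rho^2\alpha_k,\qquad\Gamma_k+d_k-d_{k+1}\ge0.\tag{13}$$

Define a symmetric matrix $G$ by

$$G_{k+1,k}=\Psi_{k+1,k}-\rho^2\alpha_k-d_{k+1},\qquad G_{jk}=\max\{|\Psi_{jk}|,|\Psi_{kj}|\}\quad(|j-k|\ge2),$$

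and $G_{jj}=C'\rho^2\alpha_j$. Its off-diagonal entries are $O(\rho^2\alpha_j)$ and vanish for $|j-k|>3$. For a large absolute constant $C'$, diagonal dominance gives $G\succeq\rho^2\operatorname{diag}(\alpha_j)$.

Give clock $j$, at time $k$, the gradient

$$\frac{G_{jk}+d_j-\Psi_{jk}}{\rho\alpha_{j-1}}.$$

At $k=j-1$ this equals $-\rho$, so the clock takes its prescribed value. At $k=j$ it is at least $\rho\alpha_{j-1}/\alpha_j$ if $C'$ is large, so the clock returns to zero. It is nonnegative at $k=j+1$ by (13), and at all other times by the definition of $G$. We have obtained a trace that is continuous in $u$.

With the clocks included, $\Psi_{jk}$ becomes $G_{jk}+d_j$. Thus, for vectors $\delta,\delta'$ with zero sum,

$$\Big(\sum_j\delta_jx^{(j)}\Big)^T\Big(\sum_k\delta'_kg^{(k)}\Big)=\delta^TG\delta'.$$

In particular, $W$ is symmetric. Subtract from every $g^{(k)}$ the fixed vector consisting of $\bar g$ and the clock entries $d_j/(\rho\alpha_{j-1})$. The resulting vectors have norm $O(1)$, and are orthogonal when their times differ by more than 6. Therefore

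$$\Big\|\sum_k\delta_kg^{(k)}\Big\|^2\lesssim\|\delta\|^2\lesssim\frac P{\rho^2}\,\delta^TG\delta.$$

Lemma 3.1 provides $A_3$, and (11) follows.

Finally, $\|s^{(k)}\|=O(\rho\alpha_k)$ and $\|g^{(k)}_{\mathcal I_k}\|=O(\rho)$. On brake $k$, the components of $s^{(k)}$ and $z^{(k)}$ are $-\rho^2\alpha_k$ and $u_k-\rho^2$. The rest of $z^{(k)}_{\mathcal I_k}$ has norm $O(\rho)$, because brake $k-1$ is not in $\mathcal I_k$. This proves (12). □

### 3.5. The reduced Hessians

Join the three traces, and let $A_0$ be the block diagonal matrix that realizes them. In this subsection, constants may depend on $\rho$ and $\phi$, but not on $P$ or $u$.

**Lemma 3.6.** *The joined trace satisfies (8).*

*Proof.* Fix $k<N$. Write $v=\sum_{j<N}a_js^{(j)}=\sum_j\delta_jx^{(j)}$, where $\delta_j=a_{j-1}-a_j$ and $a_{-1}=a_N=0$. Let $E$ be the right-hand side of (8).

*Single steps.* The first component of $v$ on recorder $j$ is $-\rho\alpha_ja_j$, and its index is in $\mathcal J_k$ if $j<k$. The other two components sum to $2\rho\alpha_ja_j$, and their indices are in $\mathcal J_k$ if $j>k$. Hence $\sum_{j\ne k}\alpha_j^2a_j^2\lesssim E/P$. Since $a_k=a_{k-1}-\delta_k$, (11) also gives $\alpha_k^2a_k^2\lesssim E$. By the Cauchy-Schwarz inequality,

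$$\sum_j\alpha_j^2a_j^2\lesssim E,\qquad\Big(\sum_{j\in\mathcal S}\alpha_j|a_j|\Big)^2\lesssim E\quad\text{if }|\mathcal S|\le Q.\tag{14}$$

Remove from each $s^{(j)}$ its drift components and its slider components along $(1,1)$. What remains has norm $O(\alpha_j)$, and two such vectors are orthogonal when their indices differ by more than 6. By (14), the corresponding part of $v$ has squared norm $O(E)$.

*The current phase.* Let step $k$ belong to period $p_0$ of phase $i$. The sliders of the other phases are indexed in $\mathcal J_k$. If period $p$ of phase $i$ starts at time $j_p$, put

$$Y_p=T_{\rm p}\,a_{j_p}-\sum_{j\in\text{period }p}\alpha_ja_j .$$

By (14), $Y_p^2\lesssim E$. The two components of $v$ on pair $l$ sum to $2\xi\sum_{p\ne l}Y_p$. Pair $p_0$ is indexed in $\mathcal J_k$, and $\xi^2=\rho^2/P$. Consequently $(\sum_pY_p)^2\lesssim E$. Each of the $P$ pair sums therefore has square $O(E/P)$, which bounds the sliders.

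Let $\Theta_{i'}=\sum_{j\in\text{phase }i'}\alpha_ja_j$. Since $\alpha_{j_p}=1$, we also obtain from (14)

$$\Theta_i^2=\Big(T_{\rm p}\sum_pa_{j_p}-\sum_pY_p\Big)^2\lesssim E.$$

*The drift.* By (10), the components of $v$ along $e$, $e_l^+$ and $e_l^-$ are

$$v_e=\phi\sum_{i'}\theta_{i'}\Theta_{i'},\qquad v_l^+=\frac\phi{\sqrt P}\sum_{i'\ge l}\theta_{i'}\Theta_{i'},\qquad v_l^-=\frac\phi{\sqrt P}\Big(\frac{\bar\alpha a_{k_l}}2-\sum_{i'<l}\theta_{i'}\Theta_{i'}\Big).$$

The components $v_l^-$ with $l\le i$ and $v_l^+$ with $l>i$ are indexed in $\mathcal J_k$. Now

$$v_e=\phi\theta_i\Theta_i+\sqrt P\,v_{i+1}^+-\sqrt P\,v_i^-+\tfrac\phi2\bar\alpha a_{k_i},$$

where the last two terms are absent if $i=0$. Thus $v_e^2\lesssim E$.

Finally, $v_l^+-v_l^-=(v_e-\frac\phi2\bar\alpha a_{k_l})/\sqrt P$, and one of $v_l^\pm$ is indexed in $\mathcal J_k$. Summing squares over $l$ bounds the remaining components by $O(E)$. □

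*Proof of Theorem 3.1.* We choose $\rho$, $\phi$, $P$ and $u$ in this order. Fix $\rho$ so that the term $O(\rho^2)$ in (12) has absolute value at most $c_1/4$.

Every variable contributes a nonnegative amount to $D_k$ in (7). The drift contributes between $\phi^2\alpha_k/4$ and $2\phi^2\alpha_k$, and the other two traces contribute $O(\alpha_k)$. Also ${s^{(k)}}^Tz^{(k)}=O(\alpha_k+\phi^2\alpha_k/P)$. These constants are absolute. Hence we can fix $\phi=\phi(\sigma)$ so that, for all large $P$,

$$\tfrac14\phi^2\alpha_k\le D_k\le3\phi^2\alpha_k,\qquad 0\le{s^{(k)}}^Tz^{(k)}\le(1-\sigma)D_k,\qquad R_0\le\tfrac32\phi.\tag{15}$$

For the last inequality, note that the drift part of $g^{(0)}$ has norm $\sqrt2\phi$.

For large $P$, the drift contributes at most $c_1\alpha_{k+1}/4$ to $|B_k|$. By Lemma 3.3 and (12), the total $B_k$ is then positive when $u_k=0$ and negative when $u_k=\bar u$. The Poincaré-Miranda theorem yields $u$ with $B_k=0$ for all $k<N$. Lemma 3.3 also ensures $z^{(k)}_{\mathcal I_k}\ne0$. Thus rule (3), started at $\alpha_0=1$, generates the prescribed steplengths.

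By Lemmas 3.2 and 3.6, the trace is realized by $A=A_0+P\Pi$, with $A\preceq C_0PI$ and $A_{\mathcal I_k\mathcal I_k}\succeq\mu_0I$. Here $0<\mu_0\le1\le C_0$ depend only on $\sigma$. If $\|v\|_A=0$, then $v\in\mathcal V$ and (11) gives $v=0$. Hence $A\succ0$.

From (7) and (15),

$$\tfrac{1+\sigma}2D_k\le f_k-f_{k+1}\le D_k.$$

The unit step therefore passes the line search for all $M,\beta,\gamma$, which proves (ii). The component of $r^{(k)}$ along $e$ has absolute value at least $\phi/2$, which proves (iii).

Each decrease lies in $[\phi^2\alpha_k/8,\,3\phi^2\alpha_k]$, and the two halves of the run have the same total steplength. Thus $f(x^{(0)})-f_{N/2}\le24(f_{N/2}-f^*)$, which proves (iv).

Finally, take the largest power of two $P$ with $C_0P/\mu_0\le K$. Multiply $f$ by $\mu/\mu_0$ and the steplengths by $\mu_0/\mu$. This gives (i), with $N\ge4P^3$ and $n=O(P^3)$. □

**Remark 3.1.** A realized trace is also a run of gradient projection on the nonnegative orthant. The same example therefore applies to the BoxBB2 rule of [6].

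## 4. A linear rate governed by the reduced Hessians

**Theorem 4.1.** *Let $p=3$ if $M=1$ and $p=4$ if $M>1$. There is a constant $C=C(M,\sigma,\beta)$ such that, with $K=L/\mu$ and $N_0=CK^p\log^2(2K)$, the following holds for Algorithm 1 applied to (1), with any steplength rule.*

*(i) If $\epsilon\in(0,1)$ and the run is $(\mu,L)$-regular up to some $N\ge N_0\log(2K/\epsilon)$, then $\min_{k<N}\|r^{(k)}\|\le\epsilon R_0$.*

*(ii) If the run is $(\mu,L)$-regular up to $\infty$, then $f_k-f^*\le4\cdot2^{-k/N_0}\,(f(x^{(0)})-f^*)$ for all $k$.*

The idea is that a run which loses objective value at an almost constant rate must follow an almost straight line of almost zero curvature. The direction of this line is then nearly supported in one of the sets $\mathcal I_k$, contradicting regularity.

Throughout this section, the run is $(1,K)$-regular up to $N$. We put

$$T_k=\sum_{j<k}t_j,\qquad e_k=2(\bar f_k-f_k+D_k),\qquad\chi=K^{p-3}.$$

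**Lemma 4.1.** *If $k+M\le N$, then $t_ke_k+\nu_kD_k\lesssim\chi(\bar f_k-\bar f_{k+M})$.*

*Proof.* Let $\delta=\bar f_k-\bar f_{k+M}$ and $\omega=\bar f_k-\min_{k\le j\le k+M}f_j$. By (5), the left-hand side is $O(\omega)$. If $M=1$, then $\omega=\delta$.

In general, choose $l\in[k,k+M-1]$ with $f_{l+1}=\bar f_{k+M}$. By (6), the numbers $D_l$, $\|r^{(l)}\|^2$ and $f_{l+1}-f_l$ are at most $O(K\delta)$. By (5), $\|x^{(j)}-x^{(l)}\|\lesssim\sqrt\omega$ for $k\le j\le k+M$. Applying (4) at step $l$ with $x=x^{(j)}$ gives $\omega\lesssim K\delta+\sqrt{K\delta\omega}$. Hence $\omega\lesssim K\delta$. □

The next lemma, an estimate of Rademacher-Menshov type, controls components that pass through zero. A *dyadic block of level $j$* is a set $\{l2^{j+1},\dots,(l+1)2^{j+1}-1\}$ with $l$ an integer.

**Lemma 4.2.** *Let $X_0,\dots,X_{2^m}$ be real, with $m\ge1$. Put $w_i=X_{i+1}-X_i$, and let $\bar w$ be the mean of $w$. For a dyadic block $\mathcal B\subseteq\{0,\dots,2^m-1\}$, let $c_{\mathcal B}$ be the mean of $w$ on its right half minus the mean on its left half. Then*

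$$\sum_{i<2^m:\ X_i=0}w_i^2\lesssim\bar w^2+\sum_{j=0}^{m-1}\min\{2^j,m\}\sum_{\mathcal B\text{ of level }j}c_{\mathcal B}^2 .$$

*Proof.* See the Appendix. □

**Lemma 4.3.** *Let $k'\le l\le k''\le N$ be finite indices, and set $T=T_{k''}-T_{k'}$. If $T_l-T_{k'}\ge T/3$ and $1\le h\le T$, then*

$$\bar f_l-\bar f_{k''}\lesssim\frac{Kh}T\log^2\Big(\frac{2T}h\Big)(\bar f_{k'}-\bar f_{k''})+\frac Kh\,\mathcal E,\qquad\mathcal E=\sum_{k=k'}^{k''-1}t_ke_k.$$

*Proof.* Put $\Phi=3(\bar f_{k'}-\bar f_{k''})/T$, which we may assume positive. Let $a$ minimize $\bar f_k+\Phi T_k$ over $k'\le k\le k''$. Comparison with $k'$ gives $T_a-T_{k'}\le T/3$, so $a\le l$. It suffices to bound $\Delta=\bar f_a-\bar f_{k''}$.

Shift time so that $T_a=0$, and write $T'=T_{k''}$. Let $x(t)$ interpolate linearly the points $x(T_k)=x^{(k)}$, and let $F(t)=\bar f_k$ on $[T_k,T_{k+1})$, with $F(T')=\bar f_{k''}$. Extend both functions by constants outside $[0,T']$. Then $F$ is nonincreasing, $F(t)\ge f(x(t))$, and

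$$F(0)-F(t)\le\Phi t,\qquad t\ge0.\tag{16}$$

Taking $x=x^{(k+1)}$ in (4) gives $\|s^{(k)}\|_A^2\le e_k$. During step $k$ we have $\dot x=-r^{(k)}$ and $\|w-x^{(k)}\|_A^2\ge\frac12\|w-x(t)\|_A^2-\|s^{(k)}\|_A^2$. Therefore (4) yields, with $e(t)=e_k$,

$$f(w)\ge F(t)-e(t)-\dot x(t)^T(w-x(t))+\tfrac14\|w-x(t)\|_A^2\tag{17}$$

for all $w$ and almost all $t\in(0,T')$. This is a perturbed evolution variational inequality in the sense of [1]. With $w=x(0)$, integration and (16) give

$$\|x(t)-x(0)\|^2\le\Phi t^2+2\mathcal E,\qquad t\ge0.\tag{18}$$

*Straightness.* For $s\ge0$, put $d_s(t)=x(t+s)-x(t)$ and $V(s)=\int_{\mathbb R}\|d_s(t)\|^2dt$. Since $d_s$ has compact support,

$$V'(s)=2\int\dot x(t+s)^Td_s(t)\,dt=2\int\dot x(t)^Td_s(t)\,dt.$$

In the first integral, use (17) at time $t+s$ with $w=x(t)$. In the second, use it at time $t$ with $w=x(t+s)$. The nonnegative function $F(t)-F(t+s)$ has integral $s\Delta$. By (16), the region $t<0$ contributes at most $\Phi s^2/2$ to it. We obtain

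$$2s\Delta-\Phi s^2-2\mathcal E+\tfrac12\int_0^{T'}\|d_s\|_A^2\,dt\ \le\ V'(s)\ \le\ 2s\Delta+2\mathcal E.$$

It follows that

$$\int_0^{T'}\|d_s\|_A^2\,dt\lesssim\Phi s^2+\mathcal E,\qquad|V(s)-s^2\Delta|\lesssim\Phi s^3+s\mathcal E.\tag{19}$$

By the parallelogram law,

$$\int\|d_s(t+s)-d_s(t)\|^2dt=4V(s)-V(2s)\lesssim\Phi s^3+s\mathcal E.\tag{20}$$

*Zero components.* Let $d_h^0(t)$ be the part of $d_h(t)$ on the components where $x(t)$ vanishes. Let $m\ge1$ be minimal with $H=2^{m-1}h\ge T$. For $\theta\in[-H,0]$, apply Lemma 4.2 to each component of $X_i=x(\theta+ih)/h$, and sum over the components. The grid covers $[0,T']$, and (18) gives $\|\bar w\|^2\lesssim\Phi+\mathcal E/h^2$.

At level $j$, with $s=2^jh$, the vectors $c_{\mathcal B}$ are values of $(d_s(t+s)-d_s(t))/s$ at points of $\theta+2s\mathbb Z$. By (20), the average over $\theta$ of the sum of their squared norms is $O(\Phi+\mathcal E/s^2)$. Averaging the inequality of Lemma 4.2 therefore gives

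$$\frac1{h^3}\int\|d_h^0\|^2dt\lesssim m^2\Phi+\frac{\mathcal E}{h^2}.\tag{21}$$

*Regularity.* The vectors $d_h-d_h^0$ and $d_h^0$ are supported in $\operatorname{supp}x(t)$ and $\operatorname{supp}x(t+h)$, respectively. Each of these supports lies in some $\mathcal I_k$ with $k<N$. Hence

$$\|d_h\|^2\le\|d_h-d_h^0\|_A^2+\|d_h^0\|^2\le2\|d_h\|_A^2+3K\|d_h^0\|^2.$$

Integrate over $[0,T']$ using (19) and (21), and use (18) on $[-h,0]$. This gives $V(h)\lesssim K(m^2\Phi h^3+h\mathcal E)$. By (19), $\Delta\lesssim K(m^2\Phi h+\mathcal E/h)$, as claimed. □

*Proof of Theorem 4.1.* Set $h=C_2K\chi$ and $T_*=C_3K^2\chi\log^2(2K)$, where $C_2$ and then $C_3$ are large. Let $k_i$ be the first index with $T_{k_i}\ge iT_*$, and put $\Delta_i=\bar f_{k_i}-\bar f_{k_{i+1}}$. Since $1/K\lesssim t_k\le1$, within the regular part of the run we have $k_{i+1}-k_i\ge M$ and $k_i\le iN_*$, for some $N_*\lesssim KT_*$.

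Apply Lemma 4.3 to $k_{i-1},k_i,k_{i+1}$, and bound $\mathcal E$ by Lemma 4.1. For suitable $C_2$ and $C_3$,

$$\Delta_i\le\tfrac15(\Delta_{i-1}+\Delta_i+\Delta_{i+1}),\qquad i\ge1,\quad k_{i+2}\le N.$$

Thus $\Delta_i\le\frac12\max\{\Delta_{i-1},\Delta_{i+1}\}$. Iterating,

$$\Delta_i\le2^{-i}\bar\Delta\quad\text{if }k_{2i+1}\le N,\qquad\bar\Delta=f(x^{(0)})-\inf_{k\le N}f_k.\tag{22}$$

For (i), we may take $N=\lceil N_0\log(2K/\epsilon)\rceil$. Convexity and (5) give $\bar\Delta\le R_0N\sqrt{2\bar\Delta/\sigma}$, so $\bar\Delta\lesssim N^2R_0^2$. By (5) and Lemma 4.1, $\|r^{(k_i)}\|^2\lesssim K^2\Delta_i$. Taking the largest $i$ with $(2i+1)N_*\le N$, we find

$$\min_{k<N}\|r^{(k)}\|\lesssim KN\,2^{-N/(4N_*)}R_0.$$

For $C$ large enough, this proves (i).

For (ii), inequality (17) holds along the whole run, and $\int_0^\infty e(t)\,dt<\infty$ by Lemma 4.1. Note that $-\dot x^T(w-x)=\frac12\frac d{dt}\|x-w\|^2$. Averaging (17) over $[0,t]$ and letting $t\to\infty$ gives $f(w)\ge\lim_k\bar f_k$ for every $w$. Hence $\bar f_k\to f^*$. Summing (22) yields $\bar f_{k_i}-f^*\le2^{1-i}(f(x^{(0)})-f^*)$, and (ii) follows from $k_i\le iN_*$. □

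## 5. Conclusions

For ℓ₁-regularized convex quadratics, the spectra of the visited reduced Hessians are enough to guarantee a linear rate, with no global growth constant and no identification of the active set. The dependence on their condition number is, however, at least cubic, and this already occurs for the BB2-ℓ₁ rule with monotone unit steps. For the monotone line search, the exponent 3 is exact up to logarithmic factors.

For $M>1$, we have only placed the exponent between 3 and 4. The lower bound concerns a fixed reduction factor, uses a dimension that grows with $K$, and has constants that we did not optimize. It does not settle the joint dependence on $K$ and $\epsilon$, nor the corresponding question for the first BB rule.

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2nd edition, 2008.

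[2] J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.*, 8:141–148, 1988.

[3] N. Bousselmi, J. M. Hendrickx, and F. Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. *SIAM J. Optim.*, 34, 2024.

[4] F. Chaudhry, A. Monod, and K. Yano. Trajectory-restricted optimization conditions and geometry-aware linear convergence. arXiv:2604.17067, 2026.

[5] S. Crisci, S. Rebegoldi, G. Toraldo, and M. Viola. Barzilai-Borwein-like rules in proximal gradient schemes for ℓ₁-regularized problems. *Optim. Methods Softw.*, 2024.

[6] S. Crisci, V. Ruggiero, and L. Zanni. Steplength selection in gradient projection methods for box-constrained quadratic programs. *Appl. Math. Comput.*, 356:312–327, 2019.

[7] Y. H. Dai and R. Fletcher. Projected Barzilai-Borwein methods for large-scale box-constrained quadratic programming. *Numer. Math.*, 100:21–47, 2005.

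[8] L. Grippo, F. Lampariello, and S. Lucidi. A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.*, 23:707–716, 1986.

[9] W. W. Hager, D. T. Phan, and H. Zhang. Gradient-based methods for sparse recovery. *SIAM J. Imaging Sci.*, 4:146–165, 2011.

[10] W. Kulpa. The Poincaré-Miranda theorem. *Amer. Math. Monthly*, 104:545–550, 1997.

[11] C.-P. Lee and S. J. Wright. Inexact successive quadratic approximation for regularized optimization. *Comput. Optim. Appl.*, 72:641–674, 2019.

[12] J. Liang, J. Fadili, and G. Peyré. Activity identification and local linear convergence of forward-backward-type methods. *SIAM J. Optim.*, 27:408–437, 2017.

[13] J. Nutini, M. Schmidt, and W. Hare. "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern? *Optim. Lett.*, 13:645–655, 2019.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161:307–345, 2017.

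[15] P. Tseng and S. Yun. A coordinate gradient descent method for nonsmooth separable minimization. *Math. Program.*, 117:387–423, 2009.

[16] L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 23:1062–1091, 2013.

[17] S. Yang and Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839, 2026.

## Appendix A. Proofs of Lemmas 3.3 and 4.2

*Proof of Lemma 3.3.* Until $\varepsilon$ is fixed at the end, the constants in $O(\cdot)$ are independent of $\varepsilon$. Take variables $p_j,q_j,w_j$ for $-1\le j\le N/4+1$, and let $w_{-2}=0$. Put $\varrho_j=\tau_j/\tau_{j-1}\in\{\frac12,1,2\}$, $\zeta_j=16\varrho_j(1+\varrho_j)$, and

$$U_j=\frac{p_j-q_j-\varepsilon\zeta_jw_{j-1}}{\varepsilon\tau_j},\qquad V_j=\frac{p_j+q_j-w_j}{8\tau_j}.$$

We apply gradient projection on the nonnegative orthant to the convex quadratic

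$$\sum_j\Big(\tfrac12\varepsilon\tau_jU_j^2+4\tau_jV_j^2+\pi_jp_j+q_j+\tfrac1{16}w_j\Big).$$

The numbers $\pi_j\in[\frac34,\frac54]$ equal 1 unless they are specified below. The partial derivatives are

$$g(p_j)=U_j+V_j+\pi_j,\qquad g(q_j)=-U_j+V_j+1,\qquad g(w_j)=-V_j-\varepsilon\zeta_{j+1}U_{j+1}+\tfrac1{16},$$

where $U_{N/4+2}=0$.

We show by induction that, at time $4j-2$, the only nonzero variable is $p_j=\tau_j$. We start in this state at time $-2$, and retain the times $0,\dots,N$.

Write $\tau=\tau_j$ and $\mathcal F=\{w_{j-1},p_j,q_j,w_j\}$. The Hessian on $\mathcal F$ is

$$H=\frac{aa^T}{\varepsilon\tau}+H',\qquad a=(-\varepsilon\zeta_j,1,-1,0)^T,\qquad0\preceq H'\preceq\frac{3/8+O(\varepsilon)}\tau I\preceq\frac1{2\tau}I.$$

Its largest eigenvalue is $\Lambda=(2+O(\varepsilon))/(\varepsilon\tau)$, with unit eigenvector $a/\|a\|+O(\varepsilon)$. Its other eigenvalues are at most $1/(2\tau)$. Set $\alpha_{4j-2}=1/\Lambda$, $\alpha_{4j-1}=1/(2\Lambda)$ and $\alpha_{4j}=\alpha_{4j+1}=\tau$. These steplengths are periodic, and satisfy (9) for small $\varepsilon$.

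*Step $4j-2$.* The gradient on $\mathcal F$ is

$$\big(\tfrac1{16}-\zeta_j,\ \ \varepsilon^{-1}+O(1),\ \ -\varepsilon^{-1}+O(1),\ \ -\tfrac1{16}\big).$$

The step makes all four variables positive, with

$$w_{j-1}=\frac{\zeta_j-1/16}\Lambda,\qquad p_j,\,q_j=\tau\big(\tfrac12+O(\varepsilon)\big),\qquad w_j=\frac1{16\Lambda}.$$

The new gradient on $\mathcal F$ is $O(1)$, and it is orthogonal to the top eigenvector of $H$. Hence $g(p_j)-g(q_j)=O(\varepsilon)$, that is, $U_j=(1-\pi_j)/2+O(\varepsilon)$. Therefore

$$g_{\mathcal F}=\big(\tfrac1{16},\ \tfrac58+\tfrac{\pi_j}2,\ \tfrac58+\tfrac{\pi_j}2,\ -\tfrac1{16}\big)+O(\varepsilon).\tag{A.1}$$

*Step $4j-1$.* Each variable moves by $O(\varepsilon\tau)$, and all four stay positive because $\zeta_j\ge12$. The gradient remains orthogonal to the top eigenvector, so the formula for $U_j$ and (A.1) still hold.

At times $4j-2$, $4j-1$ and $4j$, every partial derivative outside $\mathcal F$ is within $O(\varepsilon)$ of its positive linear coefficient. Thus $\mathcal I_k=\mathcal F$ at these times, whatever the value of $\pi_{j+1}\in[\frac34,\frac54]$.

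*Step $4j$.* By (A.1), the variables $w_{j-1},p_j,q_j$ are projected to zero, and $w_j=\tau(\frac1{16}+O(\varepsilon))$. Now $U_{j+1}=-(1+\varrho_{j+1})+O(\varepsilon)$. Define

$$\pi_{j+1}=-U_{j+1}-\varrho_{j+1}=1+O(\varepsilon).$$

The constant here is uniform in $j$, since only $\pi_j\in[\frac34,\frac54]$ was used.

*Step $4j+1$.* We have $g(w_j)=\frac1{16}+\frac1{128}+O(\varepsilon)$, so $w_j$ is projected to zero. The only negative partial derivative is $g(p_{j+1})=-\varrho_{j+1}$, so $p_{j+1}$ becomes $\tau_{j+1}$. This completes the induction.

We next check, in each of the four steps, that

$${s^{(k)}}^Tz^{(k)}\ge(2-O(\varepsilon))\,\alpha_{k+1}\|z^{(k)}_{\mathcal I_k}\|^2,\qquad\|z^{(k)}_{\mathcal I_k}\|\ge c'\varepsilon,\tag{A.2}$$

for an absolute $c'>0$.

- In step $4j-2$, the first inequality follows from $H\preceq\Lambda I$. The component of $z$ on $p_j$ is $-\varepsilon^{-1}+O(1)$.
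- In step $4j-1$, the displacement lies in an invariant subspace on which $H\preceq I/(2\tau)$. By (A.1), $V_j$ changes by an amount of exact order $\varepsilon$, and so does $g(p_j)+g(q_j)$.
- In step $4j$, $U_j$ changes by $O(\varepsilon)$, because $\pi_j=1+O(\varepsilon)$. Thus $z_{\mathcal F}=H's+O(\varepsilon)$. The component of $H's$ on $p_j$ is $-\frac18-\frac1{128}+O(\varepsilon)$, and $s^Tz\ge s^TH's\ge2\tau\|H's\|^2$.
- In step $4j+1$, we have $\mathcal I_k=\{w_j,p_{j+1}\}$ and $z_{\mathcal I_k}=(O(1),\varepsilon^{-1}+O(1))$. The quotient (3) equals $\varepsilon\tau_{j+1}(1+O(\varepsilon))=(2+O(\varepsilon))\alpha_{4j+2}$.

Now fix $\varepsilon\le1/22$ small enough. Then (A.2) gives $B_k\ge c_1\alpha_{k+1}$. The formulas above give the bounds on $s^{(k)}$, $g^{(k)}_{\mathcal I_k}$ and $z^{(k)}_{\mathcal I_k}$, and hence $B_k\le C_1\alpha_{k+1}$. The full Hessian is banded with entries $O(P)$. Finally, $p_j,q_j,w_j$ each move only within seven consecutive steps. □

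*Proof of Lemma 4.2.* Let $\psi_{\mathcal B}$ be $-1$ on the left half of $\mathcal B$, $1$ on its right half, and zero elsewhere. The Haar expansion of $w$ is

$$w=\bar w+\tfrac12\sum_{\mathcal B}c_{\mathcal B}\psi_{\mathcal B}.$$

Give each block of level $j$ the weight $\omega_{\mathcal B}=\min\{2^j,m\}$. The reciprocals of these weights, taken once per level, sum to at most 3.

Let $i<i'$ be consecutive zeros of $X$, and call $\mathcal G=\{i,\dots,i'-1\}$ a gap. The mean of $w$ on $\mathcal G$ is zero, so

$$w_i=\tfrac12\sum_{\mathcal B}c_{\mathcal B}\big(\psi_{\mathcal B}(i)-\operatorname{mean}_{\mathcal G}\psi_{\mathcal B}\big).$$

A block contributes only if it contains $i$ or $i'-1$, and only if $\psi_{\mathcal B}$ is nonconstant on $\mathcal G$. At most two blocks per level contribute. By the Cauchy-Schwarz inequality, $w_i^2\le6\sum\omega_{\mathcal B}c_{\mathcal B}^2$, where the sum runs over the contributing blocks.

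The gaps are disjoint, and each $\psi_{\mathcal B}$ is nonconstant on at most three of them. Summing therefore bounds the terms of all zeros except the last by $18\sum_{\mathcal B}\omega_{\mathcal B}c_{\mathcal B}^2$. If the last zero is $i<2^m$, the expansion itself gives $w_i^2\le2\bar w^2+\frac32\sum_{\mathcal B}\omega_{\mathcal B}c_{\mathcal B}^2$. □
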